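# LEARNING MANY CLASSES FROM SPARSELY REVEALED SAME-CLASS RELATIONS IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when a classifier with $K$ classes can be computed efficiently from unlabeled instances and a sparse random set of same-class pairs. We introduce LOCUS (Layerwise Orthogonal Calibration from Unlabeled Similarities), a spectral algorithm whose cost is polynomial in $K$ and which assumes no parametric model for the classes. We prove that it recovers the classes under any input distribution, provided that for each pair of classes some nonnegative linear function of bounded features nearly vanishes on one and has a margin on the other. Under a small-ball condition we remove all dependence on margins, norms and condition numbers. Consequences include polynomial-time learning of rule lists with one conjunction per class, and clustering of log-concave classes with unknown, unequal covariances at dimension-free separation. They also include exact recovery of unions of subspaces, low-degree varieties and noiseless regression mixtures. Batches of size two suffice for these results. The reveal rate may depend on the class, and the average number of revealed pairs per instance may tend to zero.

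## 1 INTRODUCTION

Suppose that a learner sees $n$ unlabeled instances and is told, for a small random fraction of the same-class pairs, that the two members share a class. Anonymous (2027) introduced this model together with the PRIME objective. They showed that population minimizers identify the classes up to permutation, and they observed accurate learning with fewer revealed pairs than instances. Their objective is nonconvex, and their analysis does not say whether an accurate classifier can be found efficiently.

The obstacle is the number of classes. With few revealed pairs, transitivity produces no large labeled groups. Pair statistics give the class averages of a feature map only up to an unknown rotation of $\mathbb R^K$, and searching over rotations takes time exponential in $K$. A single spectral step avoids this search, but it needs features whose span already approximates the class indicators. For conjunctions or thin slabs, the natural features are far from doing so.

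LOCUS never determines the rotation. It keeps a $K$-dimensional representation, multiplies it by itself and by the input features, and compresses the product back to $K$ dimensions. The compression reproduces ridge regression on the missing labels, up to rotation. When the fit stops improving, the representation is calibrated against its own products.

Our main observation is that this stopping condition forces correct classification. Let $g_k$ be the coordinate of the representation that belongs to class $k$, and let $u\ge0$ vanish on that class. Calibration against $g_ku$ gives $\mathbb E[g_k^2u]\approx0$, so $g_k$ vanishes wherever $u$ is appreciable. The algorithm needs to know neither $u$ nor which direction is $g_k$. This yields a distribution-free guarantee (Theorem 1).

Our main result, Theorem 2, learns the right scale for each class as well. Suppose that the classes satisfy a small-ball condition, and that for each pair some linear function of the features is much smaller on one class than on the other. Then the classes can be recovered at a cost polynomial in $K$ and the feature dimension. The cost is independent of all norms, angles and condition numbers. To our knowledge, no published algorithm has cost polynomial in $K$ in either of these nonparametric settings.

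## 2 RELATED WORK

**Pairwise and contrastive supervision.** Bao et al. (2018), Hsu et al. (2019) and Anonymous (2027) design objectives for learning from pairwise relations. Arora et al. (2019) and HaoChen et al. (2021) relate small contrastive loss to small classification error. These results leave open the optimization over nonlinear representations. For two classes, conditionally independent views do give efficient algorithms (Blum & Mitchell, 1998; Balcan & Blum, 2010).

**Mixtures observed in batches.** For $K$ equally weighted regressions with isotropic Gaussian covariates, Kong et al. (2020a) need some batches of size $\widetilde\Omega(\sqrt K)$. Kong et al. (2020b) reach logarithmic batches in quasi-polynomial time. Jain et al. (2023) allow unknown, well-conditioned covariate distributions, again with some batches of size $\widetilde\Omega(\sqrt K)$. They also allow large noise and need no separation. We treat the small-noise regime, where we reduce the batch size to two and drop the conditioning assumption.

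**Mixtures without supervision.** Algorithms for separated Gaussians with arbitrary means and covariances take time $d^{\Omega(K)}$ in dimension $d$ (Bakshi & Kothari, 2020; Diakonikolas et al., 2020; Ivkov & Kothari, 2022). Anderson et al. (2024) improve this in special cases. Statistical-query and lattice-based lower bounds indicate that polynomial time is impossible in general (Diakonikolas et al., 2017; Bruna et al., 2021). Algebraic subspace clustering uses polynomials of degree $K$ (Vidal et al., 2005). Cao et al. (2027) learn regression mixtures in polynomial time when the covariates are standard Gaussian.

**Origins of the techniques.** Compression by two-view correlations appears in Ando & Zhang (2007) and Chaudhuri et al. (2009). Liu & Li (2022) and Diakonikolas & Kane (2025) alternate tensor products with low-rank projections to track moments of parametric models. Refitting until no test correlates with the residual is the multicalibration argument of Hébert-Johnson et al. (2018). Our rescaling step resembles that of Cao et al. (2027), who cross gaps between scales by refitting selected examples and charge rounds to the components that drop out. Our contribution is to obtain calibration without labels, to show that it forces recovery, and to use it to select examples for rescaling.

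## 3 PROPOSED METHOD

### 3.1 Problem Formulation and Observation Model

Let $(X,Y)$ take values in $\mathcal X\times[K]$, with $K\ge2$ and $\pi_k=P(Y=k)>0$. Write $P_k$ and $\mathbb E_k$ for conditioning on $Y=k$, and put $1_k=\mathbb I[Y=k]$. The label need not be a function of $X$.

Draw $(x_1,y_1),\dots,(x_n,y_n)$ independently. Given these, draw independent indicators $z_{ij}=z_{ji}$ for $i<j$ with
$$P(z_{ij}=1)=\rho\,a_{y_i}^2\,\mathbb I[y_i=y_j].$$
The numbers $a_k\in[\omega,1]$ are unknown. The learner receives $K$, $\rho$, $\omega$, the instances, and the set $\mathcal S^+$ of pairs with $z_{ij}=1$. It does not receive $\pi$. The observation model of Anonymous (2027) is the case $\omega=1$.

The error of a classifier $h$ is
$$\operatorname{err}(h)=\min_{\sigma}P\big(h(X)\ne\sigma(Y)\big),$$
where $\sigma$ ranges over permutations of $[K]$.

We say that an algorithm has **cost** $Q$ if three conditions hold:

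- its guarantee applies whenever $\min\{n,\rho n^2\}\ge Q$;
- it uses at most $Q\,(n+|\mathcal S^+|)$ operations;
- its output can be evaluated at a point with $Q$ operations.

The first condition permits average degree of order $Q/n$. We count real arithmetic operations and charge polynomial cost for a symmetric eigendecomposition.

### 3.2 LOCUS Iteration

The input is a feature map $\xi:\mathcal X\to\mathbb R^D$ with $\|\xi\|\le1$, and a tolerance $\eta\in(0,1]$. Set $\lambda=\eta^2/(144K)$ and $\Phi_0=0\in\mathbb R^K$. In step $t=0,1,\dots$, form
$$\Psi_t=\tfrac1{\sqrt6}\,(1,\Phi_t)\otimes(1,\Phi_t,\xi).$$
On a fresh block of $b$ instances, compute
$$\widehat\Sigma=\frac1b\sum_i\Psi_t(x_i)\Psi_t(x_i)^\top,\qquad
\widehat\Gamma=\frac1{\rho b(b-1)}\sum_{i\ne j}z_{ij}\Psi_t(x_i)\Psi_t(x_j)^\top .$$
Put $\widehat W=(\widehat\Sigma+\lambda I)^{-1}$ and $\widehat F_t=\operatorname{tr}(\widehat W\widehat\Gamma)$.

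If $t\ge1$ and $\widehat F_t\le\widehat F_{t-1}+\lambda$, return $\Phi_t$. Otherwise take a positive semidefinite matrix of rank at most $K$ nearest to $\widehat W\widehat\Gamma\widehat W$ in Frobenius norm. Factor it as $\widehat B^\top\widehat B$, where $\widehat B$ has $K$ rows, and set
$$\Phi_{t+1}=\frac{\widehat B\Psi_t}{\max\{1,\|\widehat B\Psi_t\|\}}.$$
The iteration is cut off at $t=\lceil1/\lambda\rceil+2$. Appendix A.1 converts the representation into a classifier.

### 3.3 Ellipsoid Features

Now let $\varphi:\mathcal X\to\mathbb R^D$ be a feature map that may be unbounded. For a matrix $S\succeq0$, let $\mathcal E(S)=\{S^{1/2}v:\|v\|\le1\}$ and $v_S(x)=(S^\dagger)^{1/2}\varphi(x)$. Define
$$\xi_S(x)=\begin{cases}(0,\ v_S(x)\otimes v_S(x))&\text{if }\varphi(x)\in\mathcal E(S),\\(1,\ 0)&\text{otherwise.}\end{cases}$$
For a list $\mathcal L$ of matrices, $\xi_{\mathcal L}$ is the concatenation of the maps $\xi_S$, divided by $\sqrt{|\mathcal L|}$. For the empty list it is $0$. Thus $\|\xi_{\mathcal L}\|\le1$.

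The **rescaling procedure** starts with the empty list and repeats the following round $K$ times.

1. Run LOCUS on $\xi_{\mathcal L}$ to obtain $\Phi$.
2. Take $s$ fresh instances as *anchors* and $s$ more as *probes*. A probe $x$ is a *neighbor* of an anchor $x_0$ if $\Phi(x_0)^\top\Phi(x)\ge\theta$.
3. For each anchor, append to $\mathcal L$ the matrix $(\Lambda_0/t_0^2)\sum_x\varphi(x)\varphi(x)^\top$, where the sum runs over its neighbors.

The parameters are given in Appendix A.2.

## 4 THEORETICAL ANALYSIS

We begin with the property that the iteration achieves on every distribution. We then derive recovery with a margin, and finally recovery without one. All proofs are in Appendix B. Throughout, $\varepsilon,\delta\in(0,1/2)$.

### 4.1 Calibration Without Labels

Let $T=a_Ye_Y\in\mathbb R^K$ be the scaled one-hot label. A map $g:\mathcal X\to\mathbb R^K$ with $\|g\|\le1$ is **$\eta$-calibrated** for $\xi$ if
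$$\big|\mathbb E[(T_k-g_k)\psi]\big|\le\eta\quad\text{for every }\psi\in\{1,\ g_j,\ g_jg_l,\ g_j\,w^\top\xi\},\tag{1}$$
all $j,k,l\in[K]$, and all $\|w\|\le1$.

**Proposition 1 (Calibration up to rotation).** *For every distribution, LOCUS has cost $\operatorname{poly}(K,D,1/\eta,1/\delta)$ and, with probability at least $1-\delta$, returns $\Phi$ such that $g=O\Phi$ is $\eta$-calibrated for some orthogonal matrix $O$.*

### 4.2 Distribution-Free Recovery

Class $k$ **$(\beta,\tau)$-excludes** class $l$ if some function $u=w^\top\xi\ge0$ with $\|w\|\le1$ satisfies
$$\mathbb E_k u\le\beta^2\tau,\qquad P_l(u\le\tau)\le\beta .$$
Here $\tau\in(0,1]$ is a margin and $\beta\ge0$ measures overlap. Write $J_{kl}=\mathbb E[1_l|g_k|]$ for the leakage of coordinate $k$ onto class $l$.

**Proposition 2 (Calibration forces recovery).** *Let $g$ be $\eta$-calibrated.*

*(a) If $k$ $(\beta,\tau)$-excludes $l$, then $J_{kl}\le\beta(\pi_l+\sqrt{\pi_k\pi_l})+\sqrt{2\eta/\tau}$.*

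*(b) For all $k,l$, we have $J_{lk}^2\le(J_{kl}+2\eta)/\omega$.*

*(c) Let $p\ge0$. Suppose that among any two classes of mass at least $p$, one $(\beta,\tau)$-excludes the other. Then*
$$\mathbb E\|T-g\|^2\le\omega^{-1}\Big[3K\beta+K^2\big(p+\sqrt{2\eta/\tau}+2\eta\big)\Big].$$

**Theorem 1 (Distribution-free recovery).** *Suppose that among any two classes, one $(\beta,\tau)$-excludes the other. Given $\tau$, an algorithm of cost $\operatorname{poly}(K,D,1/\tau,1/\omega,1/\varepsilon,1/\delta)$ returns, with probability at least $1-\delta$, a classifier with*
$$\operatorname{err}(h)\le2400\,K\beta/\omega^3+\varepsilon .$$

For $\omega=1$ the order $K\beta$ cannot be improved, even with labels. To see this, take uniform $\pi$ and $\beta\le1/K$. Give each pair of classes a shared atom of mass $\beta$ under both, and put the remaining mass of each class on a private atom. One-hot features satisfy the hypothesis with $u=\mathbb I[x\notin\operatorname{supp}P_k]/K$ and $\tau=1/(2K)$. The Bayes error is $(K-1)\beta/2$.

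### 4.3 Scale-Free Recovery

Assume that $M_k=\mathbb E_k[\varphi\varphi^\top]$ is finite, and put $\|w\|_k=(w^\top M_kw)^{1/2}$. These matrices may be singular.

For $A,\nu\ge1$, the **$(A,\nu)$ small-ball condition** requires
$$P_k\big(|w^\top\varphi|\le t\|w\|_k\big)\le A\,t^{1/\nu}$$
for all $k$, all $t>0$, and all $w$ with $\|w\|_k>0$. The learner is given $A$ and $\nu$.

**Proposition 3 (Covering all scales).** *Assume the $(A,\nu)$ small-ball condition, and let $p\in(0,1]$. With probability at least $1-\delta$, the list produced by the rescaling procedure contains, for every $k$ with $\pi_k\ge p$, a matrix $S$ with*
$$M_k\preceq S\preceq\Lambda_*M_k .$$
*The factor $\Lambda_*$, the list size and the cost are all at most $\big(ADK/(\omega p\delta)\big)^{O(\nu)}$.*

Proposition 3 needs no separation. For classification, call the classes **$\beta$-separated** if every two of them can be ordered as $(k,l)$ so that some $w$ satisfies
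$$P_l\big(|w^\top\varphi|\le\|w\|_k/\beta\big)\le\beta.\tag{2}$$

**Theorem 2 (Scale-free recovery).** *Assume the $(A,\nu)$ small-ball condition, and suppose that the classes are $\beta$-separated for*
$$\beta=10^{-5}\,\omega^3\varepsilon/K.\tag{3}$$
*An algorithm of cost $\big(ADK/(\omega\varepsilon\delta)\big)^{O(\nu)}$ returns, with probability at least $1-\delta$, a classifier with $\operatorname{err}(h)\le\varepsilon$.*

Both hypotheses are invariant under invertible linear maps of $\varphi$. No lower bound on the class masses is needed.

## 5 APPLICATIONS

**Rule lists.** The first consequence assumes nothing about the input distribution or the lengths of the rules.

**Corollary 1.** *Let $X$ have any distribution on $\{0,1\}^d$, and let $Y$ be the index of the first satisfied conjunction in an unknown list of $K$ conjunctions, the last of which is empty. Then error $\varepsilon$ is achievable with probability $1-\delta$ at cost $\operatorname{poly}(d,K,1/\omega,1/\varepsilon,1/\delta)$.*

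**Log-concave classes.** Write $m_k$ for the mean of class $k$, and $\sigma_k(v)$ for the standard deviation of $v^\top X$ in that class.

**Corollary 2.** *Fix an integer $q\ge1$ and let $\beta$ be as in (3). Let $P_1,\dots,P_K$ be arbitrary log-concave distributions on $\mathbb R^d$, possibly degenerate. Suppose that every two classes can be ordered as $(k,l)$ so that some direction $v$ satisfies*
$$|v^\top(m_k-m_l)|>4q\,\beta^{-1/q}\big(\sigma_k(v)+\sigma_l(v)\big)\qquad\text{or}\qquad\sigma_l(v)>8q\,\beta^{-1-1/q}\,\sigma_k(v).$$
*Then error $\varepsilon$ is achievable with probability $1-\delta$ at cost $\operatorname{poly}(d,K,1/\omega,1/\varepsilon,1/\delta)$, where the degree of the polynomial depends only on $q$.*

For $\omega=1$, the required distance between means is an arbitrarily small power of $K/\varepsilon$, measured in the two classes' own standard deviations along $v$.

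The second condition covers regression mixtures. Let $X=(U,V)$, where in class $k$ the response $V$ equals $b_k^\top U$ plus independent noise. Covariates and noise may have any class-dependent log-concave laws. For $v=(-b_k,1)$, the quantity $\sigma_k(v)$ is the noise level, and $\sigma_l(v)$ is the spread of the residual of regression $k$ on class $l$.

**Subspaces and varieties.** Without noise, it is enough that the classes be distinct.

**Corollary 3.** *Assume the $(A,\nu)$ small-ball condition and $\min_k\pi_k\ge p$. If the subspaces $L_k=\operatorname{range}M_k$ are distinct, then all of them can be recovered exactly, with probability $1-\delta$, at cost $\big(ADK/(\omega p\delta)\big)^{O(\nu)}$. In particular, the cost is polynomial in each of the following cases.*

*(a) The classes are log-concave with distinct affine hulls, which may be nested or arbitrarily close. This includes noiseless mixtures of distinct regressions with nondegenerate log-concave covariates.*

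*(b) For fixed $q,q'$, each class is the image of a log-concave distribution under a polynomial map of degree at most $q'$, and no two classes satisfy the same polynomial equations of degree at most $q$. The output is the space of these equations for each class.*

All the results also hold for independent batches of size two (Appendix A.3).

## 6 CONCLUSION

Sparse same-class relations suffice to learn many classes in polynomial time without a parametric model. The pairs allow least-squares regression on the labels up to rotation. Iterating this regression gives calibration, and calibration gives recovery when the classes are separated by functions that nearly vanish on them.

The polynomials in our bounds have large degree, and we make no claim about bit complexity or practical speed. The theorems concern LOCUS and do not analyze gradient descent on PRIME. They also do not cover all linearly separable classes, since a separating score need not be small on either class.

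## REPRODUCIBILITY STATEMENT

This work is theoretical. Section 3 and Appendix A specify the algorithms. Appendix B proves all results, using four published facts stated in Appendix B.1.

## A ADDITIONAL METHOD DETAILS

### A.1 Rounding and Inference

Set $r_0=\omega/20$, and apply $\Phi$ to a fresh sample. The *weight* of a resulting point is the fraction of the sample within distance $2r_0$ of it.

Scan the points in order of decreasing weight. Select a point as a center if its distance from every earlier center exceeds $8r_0$, and stop after at most $K$ selections. The classifier $h(x)$ returns the index of the center nearest to $\Phi(x)$.

### A.2 Parameters and Sample Splitting

Let $C_0$ be a sufficiently large absolute constant. The rescaling procedure uses the following parameters, defined in this order:
$$\delta'=\frac{\delta}{4K},\qquad\theta=\frac{(\omega p)^4}{8},\qquad t_0=\Big(\frac{\theta}{16A}\Big)^{\nu},\qquad s=\Big\lceil\frac{C_0\,(D+\log(K/\delta'))}{\theta^2}\Big\rceil,$$
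$$\alpha=\frac\omega6\Big(\frac{\theta\delta'}{s^2K^3}\Big)^2,\qquad t_1=\Big(\frac\alpha A\Big)^{\nu},\qquad R=\frac1{(\alpha t_1)^2},\qquad\Lambda_0=\frac{2RD}{\alpha^2},$$
$$\Lambda=\frac{\Lambda_0s^2D}{t_0^2\,\delta'},\qquad\Lambda_*=2KR^2\Lambda,\qquad\tau=\frac{t_1^2}{3\Lambda_*\sqrt{Ks}},\qquad\eta=\frac{\alpha^2\tau}2 .$$
Each of these, and its reciprocal, is at most $(ADK/(\omega p\delta))^{O(\nu)}$. Each call to LOCUS uses tolerance $\eta$ and failure probability $\delta'$.

Every algorithm in this paper uses a polynomial number $I$ of fresh samples. We split the instances in advance into $I$ blocks of size $b=\lfloor n/I\rfloor$ and discard revealed pairs between blocks. The blocks are then independent. For $n\ge I$,
$$\min\{b,\rho b^2\}\ge\min\{n,\rho n^2\}/(4I^2).$$

### A.3 Batches of Size Two

Suppose instead that the data are independent pairs $(X,X')$ from $\sum_k\pi_kP_k\otimes P_k$, and that a bound $p_0\le\min_k\pi_k$ is known. Use first members as unlabeled instances. Let $\widehat\Gamma$ be $p_0$ times the symmetrized average of $\Psi_t(X)\Psi_t(X')^\top$ over $b$ pairs.

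Put $a_k=\sqrt{p_0/\pi_k}$. Then $\widehat\Gamma$ has the mean $\Gamma$ defined in Appendix B.2, and its mean squared error is at most $1/b$. The proofs use the revealed pairs only through these two properties. All results therefore hold with $\omega=\sqrt{p_0}$, and with $\omega=1$ when $p_0=1/K$. The number of batches takes the place of $\min\{n,\rho n^2\}$.

## B PROOFS AND AUXILIARY DERIVATIONS

### B.1 Auxiliary Facts

Below, $C$ is an absolute constant and $\|\cdot\|_*$ is the nuclear norm.

**(F1)** For $H,H'\succeq0$, we have $\|H^{1/2}-H'^{1/2}\|_F^2\le\|H-H'\|_*$ (Powers & Størmer, 1970).

**(F2)** Consider $s$ independent samples and a family of events of VC dimension $V$. With probability $1-\delta$, every empirical frequency is within $C\sqrt{(V+\log(1/\delta))/s}$ of its probability (Vershynin, 2018, Section 8.3, with the bounded-differences inequality).

**(F3)** For a log-concave probability measure and a polynomial $f$ of degree at most $q$ with $\|f\|_{L^2}>0$, we have $P(|f|\le t\|f\|_{L^2})\le Cq\,t^{1/q}$ (Carbery & Wright, 2001). Degenerate measures are covered by restricting to their affine hull.

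**(F4)** A centered log-concave real variable $Z$ with standard deviation $\sigma$ satisfies $(\mathbb E|Z|^j)^{1/j}\le2j\sigma$ for integers $j\ge1$. If $\sigma>0$, its density is at most $1/\sigma$ (Lovász & Vempala, 2007, Section 5).

### B.2 Proof of Proposition 1

Fix a step $t$ and condition on the earlier blocks. The map $\Psi=\Psi_t$ has norm at most one and dimension $D'=(K+1)(K+1+D)$. Define
$$\mu=\mathbb E[T\Psi^\top],\qquad\Gamma=\mu^\top\mu,\qquad\Sigma=\mathbb E[\Psi\Psi^\top],\qquad W=(\Sigma+\lambda I)^{-1},\qquad F_t=\operatorname{tr}(W\Gamma).$$
Ridge regression on the unseen labels has value
$$V_t=\min_B\big\{\mathbb E\|T-B\Psi\|^2+\lambda\|B\|_F^2\big\}=\mathbb E\|T\|^2-F_t,$$
attained at $B_t=\mu W$. In particular $V_t,F_t\in[0,1]$.

**Lemma 1 (One step simulates ridge regression).** *Let $\zeta=\lambda^5/(54\sqrt{D'})$ and $b\ge2$. Except with probability $9/(\zeta^2\min\{b,\rho b^2\})$,*
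$$|\widehat F_t-F_t|\le\lambda\qquad\text{and}\qquad\min_{O}\|B_t-O\widehat B\|_F\le\lambda/3,$$
*where $O$ ranges over orthogonal $K\times K$ matrices.*

*Proof.* The matrix $\widehat\Gamma$ is the average over $i<j$ of
$$h_{ij}=\frac{z_{ij}}{2\rho}\big(\Psi(x_i)\Psi(x_j)^\top+\Psi(x_j)\Psi(x_i)^\top\big).$$
Given instances and labels, $z_{ij}/\rho$ has mean $(a_{y_i}e_{y_i})^\top(a_{y_j}e_{y_j})$. Hence $\mathbb Eh_{ij}=\Gamma$.

We have $\mathbb E\|h_{ij}\|_F^2\le1/\rho$. Two terms sharing exactly one index have expected inner product at most $1$, because their indicators are conditionally independent. Terms with disjoint indices are independent. Therefore
$$\mathbb E\|\widehat\Gamma-\Gamma\|_F^2\le\binom b2^{-1}\Big(\frac1\rho+2(b-2)\Big)\le\frac4{\rho b^2}+\frac4b .$$
Also $\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le1/b$. By Markov's inequality, both errors are at most $\zeta$ except with the stated probability.

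On that event $\|\widehat W-W\|_F\le\zeta/\lambda^2$. The operator norms of $W$ and $\widehat W$ are at most $1/\lambda$, and that of $\Gamma$ is at most $1$. Thus
$$\|\widehat W\widehat\Gamma-W\Gamma\|_F\le2\zeta/\lambda^2,\qquad\|\widehat W\widehat\Gamma\widehat W-W\Gamma W\|_F\le3\zeta/\lambda^3 .$$
The first bound gives $|\widehat F_t-F_t|\le2\sqrt{D'}\zeta/\lambda^2\le\lambda$.

The matrix $H=W\Gamma W=B_t^\top B_t$ is positive semidefinite of rank at most $K$. So $H'=\widehat B^\top\widehat B$ satisfies $\|H-H'\|_F\le6\zeta/\lambda^3$. By polar decomposition,
$$\|B_t\widehat B^\top\|_*=\|H^{1/2}H'^{1/2}\|_*\ge\operatorname{tr}(H^{1/2}H'^{1/2}).$$
Combining this with (F1),
$$\min_O\|B_t-O\widehat B\|_F^2=\operatorname{tr}H+\operatorname{tr}H'-2\|B_t\widehat B^\top\|_*\le\|H-H'\|_*\le\frac{6\sqrt{D'}\zeta}{\lambda^3}=\frac{\lambda^2}9 .\qquad\square$$

*Proof of Proposition 1.* At polynomial cost, Lemma 1 holds at every step with probability $1-\delta$. Work on this event. Then $\widehat F_t\in[-\lambda,1+\lambda]$, and each step $t\ge1$ that does not stop raises it by more than $\lambda$. The stopping rule is therefore met by step $\lceil1/\lambda\rceil+2$.

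Let $t$ be the stopping step. Put $\ell=\min_O\mathbb E\|T-O\Phi_t\|^2$, and let $g=O\Phi_t$ attain the minimum. Projection onto the unit ball commutes with rotations and does not increase the distance to $T$. Lemma 1 at step $t-1$ therefore gives
$$\ell\le\big(\sqrt{V_{t-1}}+\lambda/3\big)^2\le V_{t-1}+\lambda .$$
The stopping rule gives $F_t\le F_{t-1}+3\lambda$. Hence $V_t\ge\ell-4\lambda$.

For a bound in the other direction, write $g=B_0\Psi_t$ with $\|B_0\|_F^2=6K$. Let $G=\mathbb E[(T-g)\Psi_t^\top]$, so that $\|G\|_F\le2$. Use $B=B_0+G$ in the ridge problem. Since $\mathbb E\|G\Psi_t\|^2\le\|G\|_F^2$ and $\|B\|_F^2\le20K$,
$$V_t\le\ell-\|G\|_F^2+20K\lambda .$$
It follows that $\|G\|_F^2\le24K\lambda=\eta^2/6$. Every test in (1) has the form $\sqrt6\,c^\top\Psi_t$ with $\|c\|\le1$, which proves (1). $\square$

### B.3 Proof of Proposition 2

*Proof of (a).* Apply (1) with $\psi=g_ku$. Since $u\ge0$ and $T_k^2\le1_k$,
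$$\mathbb E[g_k^2u]\le\mathbb E[T_kg_ku]+\eta\le\tfrac12\mathbb E[1_ku]+\tfrac12\mathbb E[g_k^2u]+\eta .$$
Hence $\mathbb E[g_k^2u]\le\pi_k\beta^2\tau+2\eta$. Split according to whether $u\le\tau$, and apply Cauchy–Schwarz on $\{u>\tau\}$:
$$J_{kl}\le\pi_l\beta+\sqrt{\pi_l\,\mathbb E[g_k^2u]/\tau}\le\beta\big(\pi_l+\sqrt{\pi_k\pi_l}\big)+\sqrt{2\eta/\tau}.$$

*Proof of (b).* Apply (1) to coordinate $k$ with $\psi=g_l^2$, and to coordinate $l$ with $\psi=g_kg_l$:
$$\omega J_{lk}^2\le\mathbb E[T_kg_l^2]\le\mathbb E[g_kg_l^2]+\eta\le\mathbb E[T_lg_kg_l]+2\eta\le J_{kl}+2\eta .$$

*Proof of (c).* Put $C_{kl}=\mathbb E[T_lg_k]$. Both $C_{kl}$ and $C_{lk}$ are within $\eta$ of $\mathbb E[g_kg_l]$, and $|C_{kl}|\le J_{kl}$. Thus
$$|C_{kl}|+|C_{lk}|\le2\min\{J_{kl},J_{lk}\}+2\eta.\tag{4}$$
The tests $\psi=g_k$ and $\psi=1$ give, respectively,
$$\mathbb E(T_k-g_k)^2\le a_k^2\pi_k-C_{kk}+\eta,\qquad a_k^2\pi_k\le a_k\mathbb Eg_k+\eta=\sum_l\frac{a_k}{a_l}C_{kl}+\eta .$$
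Summing over $k$,
$$\mathbb E\|T-g\|^2\le\omega^{-1}\sum_{k\ne l}|C_{kl}|+2K\eta .$$

If one of the classes $k,l$ has mass below $p$, the minimum in (4) is at most $p$. Otherwise part (a) bounds it by $\frac32\beta(\pi_k+\pi_l)+\sqrt{2\eta/\tau}$. The claim follows from $\sum_{k<l}(\pi_k+\pi_l)=K-1$ and $2K\le K^2$. $\square$

### B.4 Proof of Theorem 1

**Lemma 2 (Rounding).** *Suppose that $\mathbb E\|T-O\Phi\|^2\le\ell$ for an orthogonal $O$. With $\operatorname{poly}(K,1/\varepsilon,1/\delta)$ instances, the procedure of Appendix A.1 gives $\operatorname{err}(h)\le800\,\ell/\omega^2+\varepsilon/2$ with probability at least $1-\delta$.*

*Proof.* The points $c_k=a_kO^\top e_k$ are at mutual distance at least $\sqrt2\,\omega>28r_0$. Call an example *good* if $\|\Phi(X)-c_Y\|\le r_0$, and *bad* otherwise. By Markov's inequality, $P(\text{bad})\le400\ell/\omega^2$.

Call class $k$ *found* if a center lies within $3r_0$ of $c_k$. There is at most one such center. Every good example of that class lies within $4r_0$ of it and farther than $4r_0$ from every other center, so it is assigned to that center.

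Call a center *spurious* if it is farther than $3r_0$ from every $c_k$. The balls of radius $2r_0$ around spurious centers are disjoint and contain only bad examples.

Consider a class $k$ that is not found but has a good sample point $z$. The weight of $z$ is at least the empirical mass of the good examples of class $k$. Since $z$ was not selected, one of two things happened.

- An earlier center lay within $8r_0$ of $z$. That center is within $9r_0$ of $c_k$, so it is spurious and cannot play this role for another class.
- All $K$ centers were selected before $z$ was reached. Then there are exactly as many spurious centers as classes not found, and each has at least the weight of $z$.

We can therefore assign to these classes distinct spurious centers, each of weight at least the empirical good mass of its class. So the empirical good mass of all classes not found is at most the empirical bad mass.

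By Hoeffding's inequality, the $K$ good masses and the bad mass are all estimated within $\varepsilon/(2K+2)$, with probability $1-\delta$. Thus $\operatorname{err}(h)\le2P(\text{bad})+\varepsilon/2$. $\square$

*Proof of Theorem 1.* Choose $\eta$ so that
$$\sqrt{2\eta/\tau}+2\eta\le2\cdot10^{-4}\,\omega^3\varepsilon/K^2.\tag{5}$$
Apply Proposition 1, Proposition 2(c) with $p=0$, and Lemma 2, allowing failure probability $\delta/2$ in each random step. The error is at most $2400K\beta/\omega^3+0.16\,\varepsilon+\varepsilon/2$. $\square$

### B.5 Proof of Proposition 3

**Lemma 3 (Exclusion inside an ellipsoid).** *Let $S\in\mathcal L$, $\alpha,t>0$ and $\gamma\in(0,1]$. Suppose that classes $j,l$ and a vector $w$ satisfy*
$$M_j\preceq\frac{\alpha^2}DS,\qquad\|w\|_j\le\alpha t,\qquad P_l(|w^\top\varphi|\le t)\le\alpha,\qquad\gamma\,w^\top Sw\le t^2 .$$
*Then $j$ $(2\alpha,\tau)$-excludes $l$ for the features $\xi_{\mathcal L}$, whenever $0<\tau\le\gamma/(3\sqrt{|\mathcal L|})$.*

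*Proof.* Let $u_0=(w^\top\varphi)^2/t^2$ when $\varphi\in\mathcal E(S)$, and $u_0=2$ otherwise. This is a nonnegative linear function of $\xi_S$. Its coefficient vector $\big(2,(S^{1/2}w)^{\otimes2}/t^2\big)$ has norm at most $3/\gamma$. So $u=\tau u_0$ is a linear function of $\xi_{\mathcal L}$ with coefficient norm at most one.

The event $u\le\tau$ implies $|w^\top\varphi|\le t$, so it has $P_l$-probability at most $\alpha$.

Under $P_j$, the vector $\varphi$ lies in the range of $S$ almost surely, and $\mathbb E_j\|v_S\|^2=\operatorname{tr}(S^\dagger M_j)\le\alpha^2$. Hence $P_j(\varphi\notin\mathcal E(S))\le\alpha^2$, and $\mathbb E_ju\le3\alpha^2\tau$. $\square$

From here on, use the parameters of Appendix A.2. The next lemma shows that once the list contains an upper bound for $M_k$, much larger classes stop supplying neighbors to anchors of class $k$.

**Lemma 4 (Large classes drop out).** *Let $|\mathcal L|\le Ks$, and let $g=O\Phi$ be $\eta$-calibrated for $\xi_{\mathcal L}$. Suppose that $S\in\mathcal L$ satisfies $\Lambda_0M_k\preceq S$, and put $\overline M=M_k+S/\Lambda_*$. If $M_l\not\preceq R^2\overline M$, then for independent examples $(X_0,Y_0)$ and $(X,Y)$,*
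$$P\big(Y_0=k,\ Y=l,\ \Phi(X_0)^\top\Phi(X)\ge\theta\big)\le\frac{\delta'}{s^2K^2}.$$

*Proof.* We first show that for any classes $i,j$ and any vector $w$,
$$M_i\preceq R\overline M,\quad\|w\|_j^2>R\|w\|_i^2,\quad\|w\|_j^2\ge w^\top Sw/\Lambda_*\quad\Longrightarrow\quad J_{ij}\le5\alpha.\tag{6}$$
Since $\Lambda_*\ge\Lambda_0$, we have $R\overline M\preceq(2R/\Lambda_0)S=(\alpha^2/D)S$. Take $t=t_1\|w\|_j>0$ and $\gamma=t_1^2/\Lambda_*$. The definition of $R$ gives $\|w\|_i\le\alpha t$, and the small-ball condition gives $P_j(|w^\top\varphi|\le t)\le\alpha$. So Lemma 3 applies. Proposition 2(a) then gives $J_{ij}\le4\alpha+\sqrt{2\eta/\tau}=5\alpha$.

Now fix any class $j$. There are two cases.

- Suppose $M_j\preceq R\overline M$. Choose $w$ with $\|w\|_l^2>R^2w^\top\overline Mw$. Applying (6) to the pair $(j,l)$ gives $J_{jl}\le5\alpha$.
- Otherwise choose $w$ with $\|w\|_j^2>R\,w^\top\overline Mw$. Applying (6) to the pair $(k,j)$ gives $J_{kj}\le5\alpha$. Proposition 2(b) then gives $J_{jk}\le\sqrt{6\alpha/\omega}$.

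All leakages are at most one, so $J_{jk}J_{jl}\le\sqrt{6\alpha/\omega}$ in both cases. Since $\Phi(X_0)^\top\Phi(X)=\sum_jg_j(X_0)g_j(X)$, Markov's inequality bounds the probability in the lemma by
$$\frac1\theta\sum_jJ_{jk}J_{jl}\le\frac K\theta\sqrt{\frac{6\alpha}\omega}=\frac{\delta'}{s^2K^2}.\qquad\square$$

*Proof of Proposition 3.* Call a class *heavy* if its mass is at least $p$. For each heavy class $k$, set $\mathcal N_1=[K]$. We show by induction that round $r$ appends a matrix $S_r$ with
$$\Lambda_0M_k\preceq S_r\preceq\Lambda\sum_{l\in\mathcal N_r}M_l,\tag{7}$$
and we then define
$$\mathcal N_{r+1}=\big\{l\in\mathcal N_r:\ M_l\preceq R^2(M_k+S_r/\Lambda_*)\big\}.$$
These sets depend on $k$ and are used only in the analysis.

Condition on the earlier rounds and on the success of the current call to LOCUS, which fails with probability at most $\delta'$. The anchors and probes are independent of all these data.

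*Lower bound in (7).* Since $\eta\le(\omega p)^2/6$, calibration gives
$$\mathbb E[T_kg_k]\ge(\mathbb Eg_k)^2-\eta\ge(\omega p-\eta)^2-\eta\ge(\omega p)^2/2 .$$
The same lower bound holds for $\mathbb E[1_kg_k]$, because $a_k\le1$. Consequently
$$\mathbb E\big[\mathbb I[Y_0=Y=k]\,\Phi(X_0)^\top\Phi(X)\big]=\|\mathbb E[1_kg]\|^2\ge2\theta .$$
The inner product is at most one. So, with probability at least $\theta$, a random anchor and a random probe both have label $k$ and are neighbors.

Call an anchor *useful* if it has label $k$ and a random probe is a neighbor with label $k$ with probability at least $\theta/2$. A random anchor is useful with probability at least $\theta/2$. By the choice of $s$, the following hold for all heavy $k$, except with total probability $\delta'$.

1. Some anchor is useful.
2. The first useful anchor has at least $\theta s/4$ neighbors with label $k$. This follows from Hoeffding's inequality.
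3. For every $w$ with $\|w\|_k>0$, at most $\theta s/8$ probes have label $k$ and satisfy $|w^\top\varphi|\le t_0\|w\|_k$. This follows from (F2), since each such event has probability at most $\theta/16$ and slabs have VC dimension $O(D)$.

Let $S_r$ be the matrix of the first useful anchor. For each $w$ with $\|w\|_k>0$, one of its neighbors has $|w^\top\varphi|>t_0\|w\|_k$. Hence $S_r\succeq\Lambda_0M_k$.

*Upper bound in (7).* Each $l\notin\mathcal N_r$ was removed because of an earlier matrix $S_{r'}\succeq\Lambda_0M_k$, which is still in the list. Apply Lemma 4, with a union bound over $s^2$ anchor–probe pairs and $K^2$ pairs of classes. Except with probability $\delta'$, for every heavy $k$, all neighbors of anchors of class $k$ have labels in $\mathcal N_r$.

A probe with label $l$ almost surely satisfies $\varphi\varphi^\top\preceq(\varphi^\top M_l^\dagger\varphi)M_l$, and the scalar factor has mean at most $D$. Except with probability $\delta'$, this factor is at most $sD/\delta'$ for every probe. Summing over at most $s$ neighbors proves the upper bound.

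Each round fails with probability at most $4\delta'$. So (7) holds for all heavy $k$ and all $r\le K$ with probability at least $1-\delta$.

*Termination.* The sets $\mathcal N_1\supseteq\dots\supseteq\mathcal N_{K+1}$ all contain $k$. Hence $\mathcal N_{r+1}=\mathcal N_r$ for some $r\le K$. For this $r$, the matrix $M=\sum_{l\in\mathcal N_r}M_l$ satisfies
$$M\preceq KR^2\big(M_k+S_r/\Lambda_*\big)\preceq KR^2M_k+\tfrac12M .$$
Therefore $M\preceq2KR^2M_k$, and $M_k\preceq S_r\preceq\Lambda_*M_k$.

The list has size $Ks$, so $\xi_{\mathcal L}$ has dimension at most $Ks(D^2+1)$. The cost bound follows from Proposition 1 and Appendix A.2. $\square$

### B.6 Proof of Theorem 2

Apply Proposition 3 with $p=10^{-4}\omega^3\varepsilon/K^2$ and failure probability $\delta/3$. Multiply every matrix in the resulting list $\mathcal L$ by $D/\beta^2$. Each class $k$ of mass at least $p$ now has a matrix $S\in\mathcal L$ with
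$$\frac D{\beta^2}M_k\preceq S\preceq\frac{D\Lambda_*}{\beta^2}M_k .$$

Take two such classes, ordered as in (2), and let $w$ be as in (2). If $\|w\|_k>0$, put $t=\|w\|_k/\beta$. If $\|w\|_k=0$, then $w^\top Sw=0$, and we choose $t>0$ small enough that $P_l(|w^\top\varphi|\le t)\le2\beta$.

In both cases Lemma 3 applies with $\alpha=2\beta$ and $\gamma=1/(D\Lambda_*)$. So $k$ $(4\beta,\tau')$-excludes $l$, where $\tau'=1/(3D\Lambda_*\sqrt{|\mathcal L|})$.

Run LOCUS on $\xi_{\mathcal L}$ with a tolerance satisfying (5) for $\tau'$, and round the result. Allow failure probability $\delta/3$ for each of these two steps. Proposition 2(c) and Lemma 2 give
$$\operatorname{err}(h)\le\frac{800}{\omega^3}\big(12K\beta+3\cdot10^{-4}\omega^3\varepsilon\big)+\frac\varepsilon2<\varepsilon .$$
Every parameter used, and its reciprocal, is at most $(ADK/(\omega\varepsilon\delta))^{O(\nu)}$. This gives the stated cost. $\square$

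### B.7 Proofs of the Corollaries

*Proof of Corollary 1.* Take $\xi(x)=(x,\mathbf 1-x)/\sqrt d$. For $k<l$, let $u(x)$ be the number of literals of rule $k$ that $x$ violates, divided by $d$. Rule $k$ is satisfiable, so it has at most $d$ literals, and $u=w^\top\xi$ with $\|w\|\le1$. This function vanishes on class $k$ and is at least $1/d$ on class $l$. Apply Theorem 1 with $\beta=0$ and $\tau=1/(2d)$. $\square$

*Proof of Corollary 2.* Let $\varphi$ list the monomials of degree at most $q$. Then $D\le(d+1)^q$, and (F3) gives the small-ball condition with $A=O(q)$ and $\nu=q$.

For a pair $(k,l)$ and its direction $v$, choose $w$ with $w^\top\varphi(x)=(v^\top(x-m_k))^q$. By (F4), $\|w\|_k\le(4q\sigma_k(v))^q$. The event in (2) therefore implies
$$|v^\top(X-m_k)|\le4q\,\beta^{-1/q}\sigma_k(v).\tag{8}$$

Under the first hypothesis, (8) forces $|v^\top(X-m_l)|>4q\beta^{-1/q}\sigma_l(v)$. By (F4) and Markov's inequality for the $2q$-th moment, this has $P_l$-probability at most $\beta^2$.

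Under the second hypothesis, the density bound in (F4) shows that (8) has $P_l$-probability at most $8q\beta^{-1/q}\sigma_k(v)/\sigma_l(v)\le\beta$.

The classes are thus $\beta$-separated, and Theorem 2 applies. $\square$

*Proof of Corollary 3.* Order any two classes so that $L_l\not\subseteq L_k$. Choose $w$ orthogonal to $L_k$ but not to $L_l$. Then $\|w\|_k=0$, and the small-ball condition gives $P_l(w^\top\varphi=0)=0$. So the classes are $\beta$-separated for every $\beta>0$.

Let $n_0=\lceil8(D+\log(2K/\delta))/p\rceil$. Apply Theorem 2 with error $\delta/(4n_0)$ and failure probability $\delta/4$, and classify $n_0$ fresh instances. With probability at least $1-\delta/2$, all are classified correctly up to one permutation. By the Chernoff bound, every class occurs at least $D$ times with probability at least $1-\delta/2$.

Under $P_k$, the vector $\varphi$ lies in $L_k$ almost surely, and every proper subspace of $L_k$ has probability zero. So the feature vectors assigned to class $k$ span exactly $L_k$.

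For (a), take $\varphi(x)=(1,x)$ and apply (F3) in degree one. The subspace $L_k$ then determines the affine hull of class $k$.

For (b), let $\varphi$ list the monomials of degree at most $q$. In each class, $w^\top\varphi$ is a polynomial of degree at most $qq'$ in a log-concave vector, so (F3) gives the small-ball condition with $\nu=qq'$. The space $L_k^\perp$ consists exactly of the polynomials of degree at most $q$ that vanish on class $k$. $\square$
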